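\documentclass{article}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[parfill]{parskip}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\ed}[2]{[#1#2]}

\title{A Short Proof of the Classification of\\ Causally Invariant Domain Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The invariance that a learning method should enforce across domains depends on the causal structure of the data. Wang and Veitch showed that, for the domain shifts they call CISA, this structure falls into exactly three families: anti-causal, confounded-outcome, and confounded-descendant. Their proof follows a tree of cases, sorting the edges into required, optional, and forbidden ones at each leaf. We give a simpler proof. The restrictions on what may cause what put the variables in an order. Given this order, each of the two conditions on confounding is a one-line formula in the edges. The classification is read off by taking a single edge to be absent or present. The steps are equivalences, so both directions are proved together.
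\end{abstract}

\section{Introduction}

A predictor that works well where it was trained may work badly somewhere else. A common response is to predict the label $Y$ from a representation $\phi(X)$ of the features that behaves alike in every domain $E$. This can mean $\phi(X)\indep E$ \cite{ganin}, or $\phi(X)\indep E\mid Y$ \cite{li}, or $Y\indep E\mid\phi(X)$ \cite{icp}. These requirements generally conflict, so we need a way to choose among them.

Wang and Veitch \cite{wv} base the choice on causal structure. They define a class of domain shifts called \emph{Causally Invariant with Spurious Associations} (CISA). Their main theorem lists all the causal DAGs compatible with it, in three families. Their conclusions about distributional invariance, invariant risk minimization, and robustness are then drawn family by family.

The original proof builds each family separately, edge by edge. This leaves two natural questions. Why do nearly the same edges turn out to be optional, or forbidden, in every family? And can the list be obtained without testing edges against the definition? Answering the first question settles the second. We proceed as follows.
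\begin{enumerate}
\item We recall CISA and its four conditions on the causal DAG.
\item We show that two of the conditions amount to an ordering of the variables. This ordering is shared by all three families.
\item Using the ordering, we write the other two conditions as formulas in five edges. The list of DAGs is the solution set of these formulas.
\end{enumerate}
The theorem belongs to Wang and Veitch; the contribution here is the proof. It is given in full in Appendix~\ref{sec:proofs} and uses only the definitions.

\section{The CISA Model of Domain Shift}

We begin with the setting of \cite{wv}. As an example, consider identifying a bird species $Y$ from a sound recording $X$ at several field sites. Wind $Z$ alters the recording but does not alter the species. Still, the two are associated, because habitat $U$ affects both. The mix of habitats differs from site to site, and so the association differs too.

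\paragraph{The two parts of $X$}
Let $X(z)$ be the features we would see if the latent variable $Z$ were set to $z$. A function $g$ is \emph{counterfactually invariant} if $g(X(z))=g(X(z'))$ almost surely for all $z,z'$. The \emph{invariant part} $X_z^\perp$ is a function of $X$ such that $g$ is counterfactually invariant exactly when $g(X)$ is a function of $X_z^\perp$ \cite{veitch}. The rest of $X$ is denoted $X_z$. We abbreviate
\[
A=X_z^\perp,\qquad B=X_z,\qquad X=(A,B).
\]

\paragraph{Causal models}
A \emph{causal model} for domains $\{P_e\}_{e\in\mathcal E}$ has a DAG on $E,U,A,Y,Z,B$. Each variable is a function of its parents and its own independent noise, and $(X,Y)$ has law $P_e$ given $E=e$. We say $V$ \emph{causes} $W$ if there is a directed path from $V$ to $W$. As in \cite{wv}, the edge $A\to B$ is always drawn, to allow one part of $X$ to affect the other.

\begin{defn}\label{def:confound}
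$U$ \emph{confounds} $V$ and $W$, or is a \emph{common cause} of them, if there is a directed path from $U$ to $V$ avoiding $W$ and a directed path from $U$ to $W$ avoiding $V$.
\end{defn}

This is the textbook notion \cite[Ch.~9]{pjs}. Wang and Veitch leave it implicit, but it is the one their proof uses. For instance, they do not count the chain $U\to Y\to Z$ as confounding $Z$ and $Y$, while they do count $U\to A$ followed by $Y\leftarrow A\to Z$.

\paragraph{Domain shift}
CISA asks for latent variables $Z$ and $U$ with the following properties. The \emph{spurious factor} $Z$ causes $X$, does not cause $Y$, and is statistically dependent on $Y$. By the meaning of the invariant part, it causes $B$ and not $A$. The \emph{unobserved confounder} $U$ confounds $Z$ and $Y$, does not confound $A$ and $Y$, and has no causes within a domain. Finally,
\[
P_e(X,Y)=\int P_0(X,Y,Z\mid U)\,P_e(U)\,dZ\,dU\qquad\text{for all }e\in\mathcal E,
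\]
where $P_0$ is the causal mechanism shared by the domains. This equation says that the domain sets the law of $U$ and enters none of the mechanisms for $A,Y,Z,B$, whose composition is $P_0$. In the DAG, it says that $E\to U$ is the only edge at $E$. We collect these requirements in the form in which they also open the proof in \cite{wv}.

\begin{defn}\label{def:cisa}
A causal model is \emph{CISA} if $Y$ and $Z$ are dependent and its DAG satisfies:
\begin{itemize}
\item[(C1)] $E\to U$ is the only edge at $E$ and the only edge into $U$;
\item[(C2)] $Z$ causes $B$, but causes neither $A$ nor $Y$;
\item[(C3)] $U$ confounds $Z$ and $Y$;
\item[(C4)] $U$ does not confound $A$ and $Y$.
\end{itemize}
A set of domains \emph{satisfies CISA} if it has a CISA model.
\end{defn}

\subsection{The compatible DAGs}

Table~\ref{tab:dags} transcribes the three templates of \cite[Figure~2]{wv}. As there, the first two families may omit the edge between $A$ and $Y$, and a graph that omits it belongs to both.

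\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Family & Required edges & Optional edges\\
\midrule
all three & $E\to U,\ Z\to B,\ A\to B$ & $U\to B,\ Y\to B,\ Y\to Z$\\
\midrule
anti-causal & $U\to Y,\ U\to Z$ & $Y\to A,\ A\to Z$\\
confounded-outcome & $U\to Y,\ U\to Z$ & $A\to Y,\ A\to Z$\\
confounded-descendant & $U\to A,\ A\to Y$, and one & \\
 & or both of $U\to Z,\ A\to Z$ & \\
\bottomrule
\end{tabular}
\caption{Each family combines the top row with its own row. All other edges are absent.}
\label{tab:dags}
\end{table}

\newcommand{\mainstatement}{The DAG of a causal model satisfies \textup{(C1)--(C4)} if and only if it appears in Table~\ref{tab:dags}. Hence a set of domains with a non-constant label satisfies CISA if and only if it has a causal model whose DAG is anti-causal, confounded-outcome, or confounded-descendant.}

\begin{theorem}[Wang and Veitch]\label{thm:main}
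\mainstatement
\end{theorem}

The idea is that $U$ comes first and $Z,B$ come last. So the only vertex through which confounding can be relayed is $A$. If $U\to A$ is absent, then $U$ must act on $Y$ and $Z$ directly. If it is present, then (C4) forces $U$ to act on $Y$ through $A$.

\begin{remark}
A constant label is independent of every $Z$, so CISA itself excludes it. The proof in \cite{wv} addresses the first sentence of the theorem, taking the dependence of $Y$ and $Z$ as part of what $Z$ means. The last paragraph of our proof accounts for this dependence as well, without assuming faithfulness.
\end{remark}

\begin{remark}
The proof never uses the edge $A\to B$. If one drops the convention of always drawing it, the theorem holds with this edge moved to the optional column.
\end{remark}

\section{Insights for Representation Learning}

\paragraph{One edge determines what is stable}
The edge $U\to A$, on which the proof turns, also decides which distribution is shared across domains. When it is absent, the shift does not enter the mechanism for $A$. When it is present, the shift does not enter the mechanism for $Y$. This recovers the independences that \cite{wv} read off by d-separation.

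\newcommand{\corstatement}{In a CISA model, $A\indep E\mid Y$ in the anti-causal family, $A\indep E$ in the confounded-outcome family, and $Y\indep E\mid A$ in the confounded-descendant family.}

\begin{corollary}\label{cor:sig}
\corstatement
\end{corollary}

\paragraph{Passing to a representation needs some care}
The first two independences pass from $A$ to any function of $A$, and so to every counterfactually invariant $\phi(X)$. The third is stated in the same generality in \cite{wv}, but it needs a restriction. A constant $\phi$ is counterfactually invariant, and it violates $Y\indep E\mid\phi(X)$ whenever $P_e(Y)$ varies. The third independence does pass to $\phi(X)$ when $P(Y\mid A)$ is a function of $\phi(X)$, by the tower property.

\section{Related Work}

\textbf{Proofs of the classification}~
The closest work is the original proof \cite[Appendix~B]{wv}. We take from it the conditions (C1)--(C4) and the observation that $B\to Y$ is impossible, which our ordering extends. That proof branches on the direction of the edge between $A$ and $Y$, and then on which of them $U$ points to. At each of the three leaves it returns to the definition to find the required edges. It then asserts that certain further edges may be added and that all others violate CISA. Those assertions, which carry the ``if'' direction and the completeness of the list, are left for the reader to check. Our proof removes these checks and the branch on orientation. Paths are examined once, before any case is chosen, and the one remaining split is a substitution into a formula.

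Behnam and Wang \cite{behnam} use the three families to select an invariance from data. Their background section motivates exhaustiveness informally, by the same two-level split as \cite{wv}, without deriving the edge lists or the converse. We know of no other proof.

\textbf{Counterfactual invariance}~
Counterfactual invariance and the invariant part of $X$ come from Veitch et al.\ \cite{veitch}, who treat an observed $Z$ under two assumed graphs. Jiang and Veitch \cite{jiang} study an anti-causal graph with latent $Z$ and a shifting confounder. Fawkes and Evans \cite{fawkes} examine the gap between counterfactual invariance and conditional independence. Our proof does not rely on the results of these papers.

\section{Conclusion}

We have reduced the classification of CISA structures to an ordering and two formulas. This answers the questions we began with. The edges forbidden in every family are those that bypass $U$ from $E$ or run against the order. The edges optional in every family respect the order and occur in neither formula. The anti-causal and confounded-outcome families are a single case, because without $U\to A$ the definition places no constraint on the edge between $A$ and $Y$.

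\appendix
\section{Proofs}\label{sec:proofs}

\textbf{Theorem~\ref{thm:main}.} \emph{\mainstatement}

\begin{proof}
Both sides of the first equivalence imply (C1), so assume it. Then (C2) says that $B$ is the only vertex caused by $Z$. Equivalently, $Z\to B$ is an edge and no edge points leftward in the order
\[
U\ <\ \{A,Y\}\ <\ Z\ <\ B.
\]
Every graph in the table has this property, so assume it too.

A directed path from $U$ to $A$, $Y$, or $Z$ can now pass only through $A$ and $Y$. Writing $\ed VW$ for ``$V\to W$ is an edge'', Definition~\ref{def:confound} therefore gives
\begin{align*}
\text{(C3)}&\iff \bigl(\ed UY\vee(\ed UA\wedge\ed AY)\bigr)\wedge\bigl(\ed UZ\vee(\ed UA\wedge\ed AZ)\bigr),\\
\text{(C4)}&\iff \neg\bigl(\ed UA\wedge\ed UY\bigr).
\end{align*}
Substituting the two values of $\ed UA$,
\[
\text{(C3)}\wedge\text{(C4)}\iff
\begin{cases}
\ed UY\wedge\ed UZ & \text{if $U\to A$ is absent},\\
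\neg\ed UY\wedge\ed AY\wedge\bigl(\ed UZ\vee\ed AZ\bigr) & \text{if $U\to A$ is present}.
\end{cases}
\]
In each line, the unmentioned edges that the order allows are unconstrained. So the first line is the union of the anti-causal and confounded-outcome families, and the second is the confounded-descendant family. This proves the first sentence.

For the second sentence, it remains to supply the dependence of $Y$ and $Z$, given a model whose DAG is in the table. If they are already dependent, that model is CISA. Otherwise replace $Z$ by $(Z,Y)$, and let the mechanism for $B$ ignore the new coordinate. This adds at most the optional edge $Y\to Z$. It changes neither the laws $P_e$ nor the counterfactual values of $X$, so $A$ is still the invariant part. And $(Z,Y)$ is dependent on $Y$, since $Y$ is not constant.
\end{proof}

\textbf{Corollary~\ref{cor:sig}.} \emph{\corstatement}

\begin{proof}
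The noise $N_V$ of a variable $V$ is independent of the non-descendants of $V$, taken jointly. By Table~\ref{tab:dags}, the three families have, respectively, $A=f(Y,N_A)$ with $N_A\indep(E,Y)$; $A=f(N_A)$ with $N_A\indep E$; and $Y=f(A,N_Y)$ with $N_Y\indep(E,A)$. Each gives the stated independence.
\end{proof}

\end{document}
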